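# Planar Optimal Transport at the Cost of a Poisson Equation: A Resolution-Independent Peaceman–Rachford Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that quadratic optimal transport (OT) between two images can be solved by a first-order method whose linear rate does not depend on the resolution. We first prove that the OT problem on a planar grid with $M$ bins is equivalent to a separable convex flow problem on the fewer than $2M$ nearest-neighbor edges. When the mass of each pixel is spread over a midline of the pixel, the condition number of this model is at most the contrast $\kappa$, the ratio of the largest to the smallest histogram entry. The Peaceman–Rachford method then reaches a certified relative error $\varepsilon$ in $\lceil\frac{\sqrt\kappa}{4}\ln\frac{4\kappa}{\varepsilon}\rceil$ iterations, with no smoothness assumption and no warm start. An iteration consists of table lookups and one fast Poisson solve, and it uses $O(M)$ memory. For bounded contrast, a multilevel version attains the discretization accuracy in $O(M)$ flops. We also recover a sparse transport plan, and we use Halpern acceleration to treat the point-mass linear program and histograms with zero entries.

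## I. Introduction

The Kantorovich–Wasserstein (KW) distance with squared Euclidean ground cost is a standard tool for comparing images. On an $m\times n$ grid with $M=mn$ bins, it is the value of a linear program (LP) with $M^2$ variables. Auricchio et al. [2] reduced this number to $M(m+n)$. Zhang, Gu, Yuan, and Sun [1] solved the reduced model by a Halpern-accelerated Peaceman–Rachford (PR) method, called HOT, which is well suited to GPUs. For $m=n$, it needs $O(M^{1.5})$ memory and $O(M^{1.5}R/\varepsilon)$ flops, where $R$ depends on the size of a primal–dual solution and therefore on the grid.

The experiments in [1] raise a question that this bound does not answer. With a relative stopping rule, HOT takes between 900 and 1700 iterations at every tested resolution. With an absolute rule, the count rises from 17,680 to 338,240 between $64\times64$ and $256\times256$ images. Must accurate planar OT take more iterations as the grid is refined? We show that, for images of bounded contrast, it need not.

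### A. Related work and existing challenges

**Challenges with the first-order approach:** Let $C$ bound the ground cost. For an additive error $\varepsilon$, the Sinkhorn algorithm takes $\widetilde O(C^2/\varepsilon^2)$ iterations [4], and dual extrapolation takes $\widetilde O(C/\varepsilon)$ iterations [5]. Recent GPU splitting methods for grids still spend $O(M^{1.5})$ flops per iteration [6], [7]. Logarithmic dependence on $1/\varepsilon$ is available for network LPs, but with polynomial factors in the problem size [8], [9]. For the $L_1$ ground cost, Ling and Okada [3] gave a nearest-neighbor model, and grid-independent sublinear rates are known for earth mover's distances [10]. Those models rely on the ground cost being a metric.

**Challenges with the combinatorial approach:** Almost-linear minimum-cost flow algorithms solve the model of [2] exactly in $M^{1.5+o(1)}$ time [11]. Geometric approximation schemes such as [12] depend polynomially on $1/\varepsilon$. These results give no low-depth parallel algorithm.

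**Challenges with the PDE approach:** The back-and-forth method [13] is very fast in practice, but we know of no global resolution-independent linear rate for it. The guarantees for damped Newton methods require smooth densities [14], or have constants that depend on the discrete measure [15].

The closest ideas to ours are analytic. The partial Legendre transform classically turns the planar Monge–Ampère equation into a quasilinear elliptic equation [16]. Shen and Zheng [17] derived such an equation for the joint distribution function of one source coordinate and one target coordinate. That joint distribution is the middle layer in the model of [2]. We prove that its nonnegativity constraint can be dropped exactly in the discrete problem, for arbitrary histograms. This is what makes a well-conditioned model possible.

**Table I.** Selected complexity results for $m=n$. Here $\mathrm{OT}_0$ is the point-mass LP and $\mathrm{OT}_1$ is its midline version. The error $\varepsilon$ is additive, in squared pixel widths, unless stated otherwise.

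| Algorithm | Problem | Iterations | Flops |
|---|---|---|---|
| Dual extrapolation [5] | $\mathrm{OT}_0$ | $\widetilde O(C/\varepsilon)$ | $\widetilde O(M^2C/\varepsilon)$ |
| HOT [1] | $\mathrm{OT}_0$, KKT residual | $O(R/\varepsilon)$ | $O(M^{1.5}R/\varepsilon)$ |
| Minimum-cost flow [11] | $\mathrm{OT}_0$, exact | – | $M^{1.5+o(1)}$ |
| **Theorem 2** | $\mathrm{OT}_1$, $\kappa=O(1)$, relative | $O(\log\frac1\varepsilon)$ | $O(M\log M\log\frac1\varepsilon)$ |
| **Theorem 3** | $\mathrm{OT}_0$, $\kappa=O(1)$ | $O(\log M+\frac1\varepsilon)$ | $\widetilde O(M/\varepsilon)$ |
| **Theorem 4** | $\mathrm{OT}_0$, any histograms | $\lceil24C/\varepsilon\rceil$ | $O(M^{1.5})+\widetilde O(MC/\varepsilon)$ |
| **Theorem 5** | $\mathrm{OT}_1$, $\kappa=O(1)$, dyadic grid | $O(\log\frac2\varepsilon)$ per level | $O(M\log\frac2\varepsilon)$ |

### B. Contributions

The mass of a pixel may be placed at its center, along a midline, or over the whole square. For bounded densities on the unit square with mesh width $h$, the three squared distances agree up to $O(h^2)$. Our results are as follows.

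1. We give an exact nearest-neighbor model for the first two readings, valid for all histograms (Theorem 1).
2. We prove a global linear rate for the midline reading that depends only on the contrast (Theorem 2). To our knowledge, this is the first resolution-independent linear rate for planar quadratic OT with data that are merely bounded above and below.
3. We recover a nearly optimal plan with at most $4M$ pieces (Corollary 1).
4. We treat the point-mass LP below the pixel scale (Theorem 3), and we give sublinear rates for histograms with zero entries (Theorem 4).
5. We prove a discrete regularity estimate and use it to reach the discretization accuracy in linear time (Theorem 5).

All results concern the plane, and the linear rate requires positive histograms. The paper reports no numerical experiments.

Section II presents the model and the plan recovery. Section III analyzes the algorithm, Section IV gives the multilevel version, and Section V concludes.

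**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The indicator of an event $S$ is $[S]$. Constants in $O(\cdot)$ are absolute. Flops include comparisons and rounding to an integer.

## II. Kantorovich–Wasserstein distances

### A. Three readings of a histogram

Let $m,n\ge2$, and let $\mu,\nu\in\mathbb R_+^{m\times n}$ each have total mass one. Let $\alpha$ and $\beta$ be the smallest and largest of their $2M$ entries. Set

$$\kappa=\beta/\alpha,\qquad B=\beta M,\qquad C=m^2+n^2,\qquad p_j=\sum_i\mu_{ij},\qquad q_k=\sum_l\nu_{kl}.$$

Then $1\le B\le\kappa\le\infty$. Write $I=[\frac12,m+\frac12]$, $J=[\frac12,n+\frac12]$, and $\Omega=I\times J$.

Let $U$ be an independent uniform variable on $[-\frac12,\frac12]$. For $\tau\in\{0,1\}$, let $\mu^\tau$ be the law of $(i+\tau U,j)$ with $(i,j)\sim\mu$. Let $\nu^\tau$ be the law of $(k,l+\tau U)$ with $(k,l)\sim\nu$. Define

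$$\mathrm{OT}_\tau=\min\{\mathbb E\|X-Y\|^2:\ X\sim\mu^\tau,\ Y\sim\nu^\tau\}.$$

Thus $\mathrm{OT}_0$ is the LP studied in [1], while $\mathrm{OT}_1$ moves mass from vertical midlines to horizontal midlines. Let $\mathrm{OT}_\square$ be the corresponding value when both histograms are spread uniformly over their pixels.

**Proposition 1.** *For all histograms,*
$$\mathrm{OT}_0-B\ \le\ \mathrm{OT}_\square-\tfrac13\ \le\ \mathrm{OT}_1-\tfrac16\ \le\ \mathrm{OT}_0 .$$

The proof is in Appendix A. These values are in squared pixel widths and can be of order $C$.

We use Kantorovich duality in the following form [18, Chs. 1–2].

> **(D)** Two probability measures on $\Omega$ have an optimal coupling $(X,Y)$. There are convex functions $\varphi,\psi:\mathbb R^2\to\mathbb R$, each a maximum of affine functions with slopes in $\Omega$, such that $\varphi(X')+\psi(Y')\ge\langle X',Y'\rangle$ on $\Omega\times\Omega$. Almost surely, equality holds at $(X,Y)$ and $Y\in\partial\varphi(X)$.

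The restriction on the slopes is obtained by taking conjugates over $\Omega$ of an optimal dual pair.

### B. An equivalent nearest-neighbor model of the OT problem

Consider the grid graph with *vertical* edges $(k,j)\to(k+1,j)$ and *horizontal* edges $(k,j)\to(k,j+1)$. Let $A=[A_1\ A_2]$ be its incidence matrix, split by edge type, with the convention that $Ax$ is outflow minus inflow. Then $(A^\top y)_e=y_{\rm tail}-y_{\rm head}$. Put $b=\mu-\nu$.

Define the cumulative masses

$$F_j(z)=\mu^\tau\big([\tfrac12,z]\times\{j\}\big)\quad(z\in I),\qquad G_k(z)=\nu^\tau\big(\{k\}\times[\tfrac12,z]\big)\quad(z\in J).$$

Extend them to $\mathbb R$ by $F_j(z+m)=F_j(z)+p_j$ and $G_k(z+n)=G_k(z)+q_k$. For an edge $e$ with tail $(k,j)$, set

$$g_e(s)=\begin{cases}\displaystyle\int_0^s\big(F_j(k+\tfrac12)-F_j(k+\tfrac12-z)\big)\,dz,& e\text{ vertical},\\[2mm] \displaystyle\int_0^s\big(G_k(j+\tfrac12+z)-G_k(j+\tfrac12)\big)\,dz,& e\text{ horizontal}.\end{cases}\tag{1}$$

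The function $g_e$ is convex. Let $f_e$ be its convex conjugate. Both are nonnegative and vanish at zero. With $f(x)=\sum_ef_e(x_e)$ and $g(s)=\sum_eg_e(s_e)$, our model and its dual are

$$V_\tau=\min\{f(x):Ax=b\},\qquad \max_y\ D(y):=\langle b,y\rangle-g(A^\top y).\tag{2}$$

We add a superscript $\tau$ to $f,g,D$ when needed.

The *line* of $e$ is column $j$ of $\mu$ if $e$ is vertical, and row $k$ of $\nu$ if $e$ is horizontal. Three properties follow from (1).

- **(P1)** For $\tau=1$, the derivative $g_e'$ is continuous and piecewise linear, and its slopes are entries of the line of $e$.
- **(P2)** For $\tau=0$, the graph of $\partial g_e$ is a staircase. At each point of $\mathbb Z+\frac12$, it jumps by an entry of the line of $e$.
- **(P3)** We have $g_e^0\le g_e^1\le g_e^0+\beta/8$, and hence $f_e^1\le f_e^0\le f_e^1+\beta/8$.

For (P3), note that the two derivatives agree at the integers. Between consecutive integers, one is linear and the other jumps at the midpoint.

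For a real matrix $\rho$ with column sums $p_j$ and row sums $q_k$, define a flow $x(\rho)$ on the edges with tail $(k,j)$ by

$$x(\rho)_e=\sum_{i\le k}(\mu_{ij}-\rho_{ij})\ \ (e\text{ vertical}),\qquad x(\rho)_e=\sum_{l\le j}(\rho_{kl}-\nu_{kl})\ \ (e\text{ horizontal}).\tag{3}$$

This is an affine bijection onto $\{x:Ax=b\}$. Writing $x=(x^{(1)},x^{(2)})$ by edge type, its inverse is $\rho=\mu-A_1x^{(1)}=\nu+A_2x^{(2)}$. The matrix $\rho$ is the mass after the vertical moves and before the horizontal ones. Model (2) allows it to have negative entries.

Call a coupling $(X,Y)$ of $\mu^\tau$ and $\nu^\tau$ *ordered* if there are thresholds $\xi_{kj}\in I$ for $k<m$ and $\eta_{kj}\in J$ for $j<n$ such that, almost surely,

$$\begin{aligned}&\text{on }\{X_2=j\}:&&Y_1\le k\Rightarrow X_1\le\xi_{kj},&&Y_1>k\Rightarrow X_1\ge\xi_{kj};\\&\text{on }\{Y_1=k\}:&&X_2\le j\Rightarrow Y_2\le\eta_{kj},&&X_2>j\Rightarrow Y_2\ge\eta_{kj}.\end{aligned}\tag{4}$$

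**Lemma 1.** *Let $(X,Y)$ be ordered, let $\rho$ be the law of $(Y_1,X_2)$, and put $x=x(\rho)$. Define*
$$s_e=k+\tfrac12-\xi_{kj}\ \ (e\text{ vertical}),\qquad s_e=\eta_{kj}-j-\tfrac12\ \ (e\text{ horizontal}).\tag{5}$$
*Then $x\in\partial g(s)$ and $\mathbb E\|X-Y\|^2=\tau^2/6+2f(x)$.*

*Proof.* Fix a vertical edge with tail $(k,j)$. Write $a=k+\frac12$, $\xi=\xi_{kj}$, and $\mathbb E_jZ=\mathbb E(Z\,[X_2=j])$. By (4),

$$F_j(\xi-)\le\sum_{i\le k}\rho_{ij}\le F_j(\xi).\tag{6}$$

Since $x_e=F_j(a)-\sum_{i\le k}\rho_{ij}$, this says that $x_e\in\partial g_e(s_e)$.

Let $\theta=[X_1<a]-[Y_1<a]$, so that $x_e=\mathbb E_j\theta$. Since $\xi\in I$, formula (1) gives

$$g_e(s_e)=\int_\xi^a\big(F_j(a)-F_j(z)\big)dz=\mathbb E_j\Big((X_1-\xi)[X_1<a]+(\xi-X_1)_+\Big).$$

By (4), $(\xi-X_1)_+=(\xi-X_1)[Y_1<a]$ on $\{X_2=j\}$. Hence $g_e(s_e)=\mathbb E_j\big(\theta(X_1-\xi)\big)$, and

$$f_e(x_e)=x_es_e-g_e(s_e)=\mathbb E_j\big(\theta(a-X_1)\big).$$

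Now $a-X_1=\frac12(k+1-X_1)^2-\frac12(k-X_1)^2$. If $i$ is the integer nearest to $X_1$, the sum of $\theta(a-X_1)$ over $k$ therefore telescopes to $\frac12(Y_1-X_1)^2-\frac12(i-X_1)^2$. The vertical edges thus contribute $\frac12\mathbb E(Y_1-X_1)^2-\tau^2/24$ to $f(x)$.

Exchanging $X$ with $Y$ and the first coordinate with the second gives the same computation for horizontal edges, with $(x_e,s_e)$ replaced by $(-x_e,-s_e)$. They contribute $\frac12\mathbb E(Y_2-X_2)^2-\tau^2/24$. ∎

**Theorem 1.** *For all histograms and $\tau\in\{0,1\}$,*
$$\mathrm{OT}_\tau=\frac{\tau^2}6+2\min_{Ax=b}f(x)=\frac{\tau^2}6+2\max_yD(y).$$
*Moreover, there are optimal solutions $x^*=x(\rho^*)$ and $y^*$ with $\rho^*\ge0$ and $x^*\in\partial g(s^*)$, where $s^*=A^\top y^*$. The vector $s^*$ has the form (5), with $\xi_{kj}\in I$ nondecreasing in $k$ and $\eta_{kj}\in J$ nondecreasing in $j$.*

*Proof.* Take $(X,Y)$ and $\varphi$ from (D) for $\mu^\tau$ and $\nu^\tau$. For real $k$ and $j$, define the partial Legendre transform

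$$w(k,j)=\max_{z\in I}\{kz-\varphi(z,j)\}.$$

It is convex in $k$, with slopes in $I$. It is concave in $j$, because the maximand is jointly concave in $(z,j)$. At grid points, set

$$\xi_{kj}=w(k+1,j)-w(k,j),\qquad\eta_{kj}=w(k,j)-w(k,j+1).$$

These have the stated monotonicity, and $\xi_{kj}\in I$. Since $\varphi(z,j+1)-\varphi(z,j)\in J$ for every $z$, we also have $\eta_{kj}\in J$.

Consider a realization $X=(X_1,j)$, $Y=(k,Y_2)$ with $Y\in\partial\varphi(X)$. For all $z$ and $j'$,

$$kz-\varphi(z,j')\le kX_1-\varphi(X)-Y_2(j'-j).$$

Taking $j'=j$ shows that $w(k,j)=kX_1-\varphi(X)$. It follows that, for all $k'$ and $j'$,

$$w(k',j)\ge w(k,j)+X_1(k'-k),\qquad w(k,j')\le w(k,j)-Y_2(j'-j).$$

Therefore $\xi_{k-1,j}\le X_1\le\xi_{kj}$ and $\eta_{k,j-1}\le Y_2\le\eta_{kj}$ whenever these thresholds are defined. Together with monotonicity, this gives (4).

Let $\rho^*$ be the law of $(Y_1,X_2)$, put $x^*=x(\rho^*)$, and define $s^*$ by (5). Lemma 1 gives $x^*\in\partial g(s^*)$ and $\mathrm{OT}_\tau=\tau^2/6+2f(x^*)$. Both families of thresholds come from the single function $w$, and so

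$$s^*=A^\top y^*\qquad\text{for}\qquad y^*_{kj}=w(k,j)-\tfrac12k^2+\tfrac12j^2 .$$

Thus $f(x^*)=\langle x^*,s^*\rangle-g(s^*)=D(y^*)$. The Fenchel–Young inequality gives $D(y)\le f(x)$ for every $y$ and every feasible $x$, so both points are optimal. ∎

**Remark 1.** Every feasible flow gives an upper bound on $\mathrm{OT}_\tau$, even if it corresponds to no transport plan. Imposing $\rho\ge0$ would leave the value unchanged, but it would destroy the smoothness on which the linear rate depends.

### C. Reconstruct the transport plan from the model

To *match* two lists of masses with equal totals, we repeatedly pair as much mass as possible between their first unexhausted items. For lists of lengths $a$ and $a'$, this takes $O(a+a')$ flops and produces at most $a+a'$ pieces. Step 3 below is the gluing procedure of [1], applied to sparse lists.

> **Algorithm 1: Reconstructing a plan from a flow $x$ with $Ax=b$.**
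>
> **Step 1.** Set $\rho=\mu-A_1x^{(1)}$. Find the least $\vartheta\in[0,1]$ such that $\rho'=(1-\vartheta)\rho+\vartheta\,qp^\top\ge0$.
>
> **Step 2.** Match each column of $\mu$ with that column of $\rho'$, and each row of $\rho'$ with that row of $\nu$, in increasing order of position.
>
> **Step 3.** At each bin $(k,j)$, match the incoming pieces with the outgoing pieces.

For $\tau=0$, a piece joins two pixel centers. For $\tau=1$, it maps a subsegment of one midline affinely onto a subsegment of another. The same list of pieces serves both readings.

**Proposition 2.** *Algorithm 1 takes $O(M)$ flops and returns a coupling with at most $4M$ pieces. Its cost is*
$$\tau^2/6+2f(x(\rho'))\le\tau^2/6+2f(x)+\vartheta C.$$

*Proof.* Step 2 produces at most $2M$ pieces in each direction, which gives the size and flop bounds. The coupling is ordered, with quantiles of $F_j$ and $G_k$ as thresholds, so Lemma 1 gives its cost. The same argument for $qp^\top$ gives $2f(x(qp^\top))\le C$, since no coupling on $\Omega$ costs more than $C$. The inequality follows because $x(\cdot)$ is affine and $f$ is convex and nonnegative. ∎

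## III. A Peaceman–Rachford algorithm for solving the OT problem

### A. The algorithm and its linear rate

Let $\Sigma=\operatorname{diag}(\sigma_e)$ be positive definite, and write $\|u\|_\Sigma^2=\sum_eu_e^2/\sigma_e$. Algorithm 2 applies PR splitting [19] to (2), with an optional Halpern anchor as in [1].

> **Algorithm 2: A PR method for model (2).**
>
> **Input:** $u^0$, $\Sigma$, and weights $\lambda_t=0$ (*plain*) or $\lambda_t=\frac1{t+1}$ (*Halpern*). For $t=1,2,\dots$:
>
> **Step 1.** Find the unique pair with $x^t\in\partial g(s^t)$ and $x^t+\Sigma s^t=u^{t-1}$.
>
> **Step 2.** Solve $A\Sigma A^\top\bar y^t=b-A(x^t-\Sigma s^t)$, and put $\bar s^t=A^\top\bar y^t$.
>
> **Step 3.** Set $\bar x^t=x^t-\Sigma s^t+\Sigma\bar s^t$.
>
> **Step 4.** Set $u^t=\lambda_tu^0+(1-\lambda_t)(\bar x^t+\Sigma\bar s^t)$.

The right-hand side in Step 2 sums to zero, so $\bar y^t$ exists and is unique up to a constant. Also $A\bar x^t=b$. By Theorem 1, every iteration therefore provides the certificate

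$$\tau^2/6+2D(\bar y^t)\ \le\ \mathrm{OT}_\tau\ \le\ \tau^2/6+2f(\bar x^t).\tag{7}$$

Let $T$ be the map $u^{t-1}\mapsto\bar x^t+\Sigma\bar s^t$, and put $u^*=x^*+\Sigma s^*$. Call $\Sigma$ *$K$-adapted* if, for each edge $e$, all entries of its line lie in $[\sigma_e/\sqrt K,\ \sigma_e\sqrt K]$. When $\alpha>0$, the *default choice* $\Sigma=\sigma\,\mathrm{Id}$ with $\sigma=\sqrt{\alpha\beta}$ is $\kappa$-adapted.

**Lemma 2.** *The map $T$ fixes $u^*$ and is nonexpansive in $\|\cdot\|_\Sigma$. If $\tau=1$ and $\Sigma$ is $K$-adapted, then $T$ is a contraction with factor*
$$\gamma=\frac{\sqrt K-1}{\sqrt K+1}\le e^{-2/\sqrt K}.$$
*In that case, for every feasible $\bar x$ and every $\bar y$, the vector $\bar u=\bar x+\Sigma A^\top\bar y$ satisfies*
$$\frac1{2\sqrt K}\|\bar u-u^*\|_\Sigma^2\le f(\bar x)-D(\bar y)\le\frac{\sqrt K}2\|\bar u-u^*\|_\Sigma^2.\tag{8}$$

*Proof.* Substitution gives $Tu^*=u^*$. Let $\Delta$ denote differences between the quantities computed from two inputs. Since $A\Delta\bar x=0$, we have $\langle\Delta\bar x,\Delta\bar s\rangle=0$. By Step 3,

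$$\|\Delta Tu\|_\Sigma^2=\|\Delta\bar x-\Sigma\Delta\bar s\|_\Sigma^2=\|\Delta x-\Sigma\Delta s\|_\Sigma^2=\|\Delta u\|_\Sigma^2-4\langle\Delta x,\Delta s\rangle.\tag{9}$$

Monotonicity of $\partial g$ gives nonexpansiveness.

In the adapted case, (P1) gives $\Delta x_e=d_e\sigma_e\Delta s_e$ with $d_e\in[K^{-1/2},K^{1/2}]$. Hence

$$|\Delta x_e-\sigma_e\Delta s_e|=\frac{|d_e-1|}{d_e+1}|\Delta u_e|\le\gamma|\Delta u_e|,$$

and (9) gives the contraction.

With $\bar s=A^\top\bar y$, the duality gap equals

$$\big(f(\bar x)-f(x^*)-\langle s^*,\bar x-x^*\rangle\big)+\big(g(\bar s)-g(s^*)-\langle x^*,\bar s-s^*\rangle\big).$$

Both $\sigma_ef_e''$ and $g_e''/\sigma_e$ lie in $[K^{-1/2},K^{1/2}]$ almost everywhere. By orthogonality, $\|\bar x-x^*\|_\Sigma^2+\|\Sigma(\bar s-s^*)\|_\Sigma^2=\|\bar u-u^*\|_\Sigma^2$. These two facts give (8). ∎

The factor $\gamma$ is the known PR rate for smooth, strongly convex problems [20]. It also appears in the Eyre–Milton scheme for linear conductivity [21]. Theorem 1 is what places the OT problem in this class.

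**Theorem 2.** *Let $\tau=1$, and let $\Sigma$ be $K$-adapted. The plain iteration from $u^0=0$ satisfies*
$$f(\bar x^t)-D(\bar y^t)\le4K\gamma^{2t}V_1 .$$
*Consequently, for $0<\varepsilon\le1$ and any $m,n$, the interval (7) has length at most $\varepsilon\,\mathrm{OT}_1$ once*
$$t\ge\frac{\sqrt K}4\ln\frac{4K}\varepsilon .$$

*Proof.* Each $f_e$ has its minimum value $0$ at the origin, and $f_e'(x_e^*)=s_e^*$. Strong convexity and smoothness give, respectively,

$$f_e(x_e^*)\ge\frac{(x_e^*)^2}{2\sqrt K\sigma_e},\qquad f_e(x_e^*)\ge\frac{\sigma_e(s_e^*)^2}{2\sqrt K}.$$

Therefore

$$\|u^*\|_\Sigma^2\le2\|x^*\|_\Sigma^2+2\|\Sigma s^*\|_\Sigma^2\le8\sqrt K\,V_1.\tag{10}$$

Lemma 2 gives $\|u^t-u^*\|_\Sigma\le\gamma^t\|u^*\|_\Sigma$. Apply (8) with $\bar u=u^t$, and use $2V_1\le\mathrm{OT}_1$. ∎

**Remark 2.** Suppose that two images have grey values in $\{1,\dots,255\}$. One value of $\sigma_e$ for the vertical edges and another for the horizontal edges make $\Sigma$ $255$-adapted. Then 83 iterations certify $\mathrm{OT}_1$ to relative error $10^{-6}$, whatever the size and content of the images.

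**Corollary 1.** *Let $\alpha>0$ and $0<\varepsilon\le1$, and use the default $\Sigma$ in Theorem 2. After $O(\sqrt\kappa\log(\kappa M/\varepsilon))$ iterations, Algorithm 1 applied to $\bar x^t$ returns a plan of cost at most $\mathrm{OT}_1+\varepsilon$. Its point-mass version costs at most $\mathrm{OT}_0+B/2+\varepsilon$.*

*Proof.* By Lemma 2, (10), and $V_1\le C/2$,
$$\|\bar x^t-x^*\|^2\le8\beta V_1\gamma^{2t}\le4C\gamma^{2t}.$$
Since $\rho^*\ge0$, every entry of $\rho$ is at least $-2\|\bar x^t-x^*\|$. Also $q_kp_j\ge\alpha^2M\ge1/(\kappa^2M)$. Thus $\vartheta\le4\kappa^2M\sqrt C\,\gamma^t$. Since $C\le M^2$, Proposition 2 and Theorem 2 give the first claim. For the second, (P3) gives $2f^0\le2f^1+B/2$ and $V_1\le V_0$. ∎

### B. Halpern acceleration for point masses and zero entries

Put $r^t=x^t-\bar x^t$. By Step 3, $r^t=\Sigma(s^t-\bar s^t)=\frac12(u^{t-1}-Tu^{t-1})$. For the Halpern iteration of a nonexpansive map with fixed point $u^*$,

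$$\|r^t\|_\Sigma\le\frac{\|u^0-u^*\|_\Sigma}t,\qquad\|u^t-u^*\|_\Sigma\le\|u^0-u^*\|_\Sigma.\tag{11}$$

The first inequality is [22, Theorem 2.1], and the second follows by induction. We use the midline solution as the anchor for the point-mass problem.

**Theorem 3.** *Let $\alpha>0$ and $0<\varepsilon\le1$, and use the default $\Sigma$. Run $\lceil\frac{\sqrt\kappa}4\ln(64C)\rceil$ plain iterations with $\tau=1$ from zero. From the resulting point, run $\lceil10\sqrt\kappa B/\varepsilon\rceil$ Halpern iterations with $\tau=0$. Then (7) encloses $\mathrm{OT}_0$ in an interval of length at most $\varepsilon$.*

*Proof.* Let $u_\tau^*$ be the fixed point given by Theorem 1 for each reading. By (P3), the optimal pair for $\tau=0$ has duality gap at most $\beta M/4$ in the model with $\tau=1$. Since $\sigma\sqrt\kappa=\beta$, the lower bound in (8) gives

$$\|u_0^*-u_1^*\|^2\le\beta^2M/2 .$$

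By (10), the first phase ends at a point $u$ with

$$\|u-u_1^*\|^2\le\frac{8\beta V_1}{64C}\le\frac\beta{16}\le\frac{\beta^2M}{16}.$$

Hence $\|u-u_0^*\|\le\beta\sqrt M$. By (11), $\|r^t\|\le\beta\sqrt M/t$ in the second phase.

By (P2), any two points on the graph of $\partial g_e^0$ satisfy

$$|\Delta x|\le\beta(|\Delta s|+1),\qquad|\Delta s|\le|\Delta x|/\alpha+1 .$$

The duality gap is $\sum_e\big(f_e(\bar x_e)+g_e(\bar s_e)-\bar x_e\bar s_e\big)$, where we omit the index $t$. Since $f_e(x_e)+g_e(s_e)=x_es_e$, its $e$th term equals

$$\big(f_e(\bar x_e)-f_e(x_e)-s_e(\bar x_e-x_e)\big)+\big(g_e(\bar s_e)-g_e(s_e)-x_e(\bar s_e-s_e)\big)-r_e^2/\sigma .$$

By convexity and the two staircase bounds, this is at most

$$|r_e|\Big(\frac{|r_e|}\alpha+1\Big)+\frac{\beta|r_e|}\sigma\Big(\frac{|r_e|}\sigma+1\Big)\le\frac{2r_e^2}\alpha+2\sqrt\kappa\,|r_e| .$$

There are fewer than $2M$ edges. For $t\ge\sqrt\kappa$, the gap is therefore at most

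$$\frac{2\kappa B}{t^2}+\frac{2\sqrt{2\kappa}\,B}t\le\frac{5\sqrt\kappa B}t .$$

The length of (7) is twice the gap. ∎

The largest ground cost $C$ enters Theorem 3 only through a logarithm. The next result needs no lower bound on the histograms. Its iteration bounds involve the grid only through the normalized accuracy $\varepsilon/C$ and, in part (b), the density bound $B$.

**Theorem 4.** *Let $\mu$ and $\nu$ be arbitrary histograms.*

*(a) Take $\sigma_e=(p_j+1/n)/m$ on the vertical edges of column $j$, and $\sigma_e=(q_k+1/m)/n$ on the horizontal edges of row $k$. The Halpern iteration with $\tau=0$ and $u^0=0$ satisfies*
$$|2f(x^t)-\mathrm{OT}_0|\le24C/t .$$

*(b) For $0<\varepsilon\le C$, the value $\mathrm{OT}_1$ can be computed to additive error $\varepsilon$ in $O\big(\sqrt{BC/\varepsilon}\,\log(2BC/\varepsilon)\big)$ plain iterations with a scalar $\Sigma$.*

*Proof.* (a) On a vertical edge, Theorem 1 gives $|x_e^*|\le p_j\le m\sigma_e$ and $|s_e^*|\le m$. The analogous bounds with $n$ hold on horizontal edges. The weights of each edge type sum to at most $2$. Hence $\|x^*\|_\Sigma$ and $\|\Sigma s^*\|_\Sigma$ are at most $\sqrt{2C}$, and $\|u^*\|_\Sigma\le2\sqrt{2C}$.

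Since $\bar x^t$ is feasible, $\langle s^*,x^t-x^*\rangle=\langle s^*,r^t\rangle$. Convexity gives

$$0\le f(x^t)-V_0-\langle s^*,r^t\rangle\le\langle s^t-s^*,x^t-x^*\rangle .$$

By (9), the last term equals $\frac14\big(\|u^{t-1}-u^*\|_\Sigma^2-\|Tu^{t-1}-u^*\|_\Sigma^2\big)$, which is at most $\|r^t\|_\Sigma\|u^{t-1}-u^*\|_\Sigma$. Now (11) yields

$$|f(x^t)-V_0|\le\big(\|\Sigma s^*\|_\Sigma+\|u^*\|_\Sigma\big)\frac{\|u^*\|_\Sigma}t\le\frac{12C}t .$$

(b) Mix each histogram with the uniform one, giving the latter weight $\theta=\varepsilon/(3C)$. Each measure changes by at most $\theta$ in total variation. A coupling of either pair can thus be turned into a coupling of the other by changing it on an event of probability at most $2\theta$. So $\mathrm{OT}_1$ changes by at most $2\theta C$. The new contrast is at most $B/\theta$. Apply Theorem 2 with relative error $\theta$. ∎

### C. A fast implementation of the algorithm

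**Proposition 3.** *Suppose that $\sigma_e$ takes one value $\sigma_1$ on the vertical edges and one value $\sigma_2$ on the horizontal edges. Then an iteration of Algorithm 2, including (7), takes $O(M\log M)$ flops, $O(M)$ memory, and $O(\log M)$ parallel depth. For a general $\Sigma$, an iteration takes $O(M\log M)$ flops and memory, after a single factorization costing $O(M^{1.5})$ flops.*

*Proof.* On a vertical edge, Step 1 amounts to finding $\xi=k+\frac12-s_e$ such that

$$F_j(k+\tfrac12)+\sigma_e(k+\tfrac12)-u_e\in[F_j(\xi-),F_j(\xi)]+\sigma_e\xi .$$

After reduction modulo the period, this is a binary search in the prefix sums of column $j$, followed by a scalar linear equation. Horizontal edges are treated in the same way. A second table, holding the integrals of $F_j$ and $G_k$, gives $g_e$ and $f_e$. The tables have size $O(M)$.

In the two-valued case, $A\Sigma A^\top$ has the eigenvectors and eigenvalues

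$$\cos\frac{\pi a(k-\frac12)}m\cos\frac{\pi a'(j-\frac12)}n,\qquad4\sigma_1\sin^2\frac{\pi a}{2m}+4\sigma_2\sin^2\frac{\pi a'}{2n},$$

for $0\le a<m$ and $0\le a'<n$. Step 2 therefore consists of a fast cosine transform, a division, and the inverse transform. In general, $A\Sigma A^\top$ is a planar graph Laplacian. After one potential is fixed, nested dissection [23] gives a Cholesky factor with $O(M\log M)$ nonzeros in $O(M^{1.5})$ flops. ∎

## IV. A multilevel algorithm with linear complexity

Starting from zero, Theorem 2 uses $O(\log M)$ iterations to reach an error of one squared pixel width. We remove this factor by nested iteration [24]. In this section $\tau=1$ and $\alpha>0$, so $y^*$ is unique up to a constant.

A coarse grid gives a good starting point only if the solution is regular, and the histograms may jump between any two pixels. The following discrete analogue of the Miranda–Talenti estimate [25] provides the regularity. Put $L_1=A_1A_1^\top$, $L_2=A_2A_2^\top$, and $L=L_1+L_2$. By the tensor structure of the grid,

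$$\langle L_1y,L_2y\rangle=\sum_{k<m,\ j<n}(y_{k+1,j+1}-y_{k+1,j}-y_{k,j+1}+y_{kj})^2.\tag{12}$$

**Lemma 3.** $\|Ly^*\|^2\le\kappa M$.

*Proof.* Extend the thresholds of Theorem 1 by $\xi_{0j}=\eta_{k0}=\frac12$, $\xi_{mj}=m+\frac12$, and $\eta_{kn}=n+\frac12$. Define

$$a_{kj}=\xi_{kj}-\xi_{k-1,j}\ge0,\qquad d_{kj}=\eta_{kj}-\eta_{k,j-1}\ge0 .$$

By (5), $a=\mathbf 1-L_1y^*$ and $d=\mathbf 1+L_2y^*$. Since $L_1\mathbf 1=L_2\mathbf 1=0$, identity (12) gives

$$\langle a,d\rangle=M-\langle L_1y^*,L_2y^*\rangle\le M .$$

The functions $F_j$ and $G_k$ are continuous, so (6) and its horizontal analogue give

$$\rho^*_{kj}=F_j(\xi_{kj})-F_j(\xi_{k-1,j})=G_k(\eta_{kj})-G_k(\eta_{k,j-1}).$$

Their slopes lie in $[\alpha,\beta]$. Hence $a_{kj}\le\kappa d_{kj}$ and $d_{kj}\le\kappa a_{kj}$, which implies $(d_{kj}-a_{kj})^2\le\kappa\,a_{kj}d_{kj}$. Sum over the grid and use $Ly^*=d-a$. ∎

Now let $m=n$ be a power of two. For $n\ge4$, form coarse histograms by summing over $2\times2$ blocks. Their entries lie in $[4\alpha,4\beta]$, so the contrast does not increase. We mark coarse quantities with a hat and measure them in coarse pixel units.

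Extend grid functions by mirror reflection in the sides of the rectangle. Let $\mathsf P$ be the tensor product of the interpolation rule

$$(\mathsf Pv)_{2i-1}=\tfrac34v_i+\tfrac14v_{i-1},\qquad(\mathsf Pv)_{2i}=\tfrac34v_i+\tfrac14v_{i+1}.$$

**Lemma 4.** *For every coarse vector $\hat y$,*
$$\|A^\top(4\mathsf P\hat y-y^*)\|=O\big(\|\hat A^\top(\hat y-\hat y^*)\|+\kappa^{3/2}\sqrt M\big).$$

The proof is in Appendix B. We also use the following result of Koutis and Miller [26]. For a connected planar Laplacian $L$ of order $M$ and a solvable system $Lz^*=v$, a vector $z$ with $\|z-z^*\|_L\le\frac12\|z^*\|_L$ can be computed in $O(M)$ operations. Here $\|z\|_L^2=\langle z,Lz\rangle$.

**Theorem 5.** *Let $m=n$ be a power of two, $\alpha>0$, and $0<\varepsilon\le1$. A vector $y$ with $V_1-D(y)\le\varepsilon$ can be computed in*
$$O\big(\kappa\log(2\kappa/\varepsilon)\,M\big)$$
*flops. Alternatively, it can be computed with $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ iterations of Algorithm 2 on each level.*

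*Proof.* We solve each level to dual error $\varepsilon$, from the coarsest to the finest. On the $2\times2$ grid we start from zero, where the error is $O(1)$.

Suppose that $\hat y$ has dual error at most $\varepsilon$. Strong concavity gives $\|\hat A^\top(\hat y-\hat y^*)\|^2\le2\varepsilon/(4\alpha)\le\kappa M$. Start the next level from $y=4\mathsf P\hat y$. By Lemma 4 and (P1),

$$\|y-y^*\|_L^2=O(\kappa^3M),\qquad V_1-D(y)\le\tfrac\beta2\|y-y^*\|_L^2=O(\kappa^4).$$

Let $Lz^*=\nabla D(y)$, compute $z$ as above, and replace $y$ by $y+z/\beta$. Smoothness gives

$$D(y+z/\beta)-D(y)\ge\frac{\|z^*\|_L^2-\|z-z^*\|_L^2}{2\beta}\ge\frac{3\|z^*\|_L^2}{8\beta}.$$

Strong concavity gives $V_1-D(y)\le\|z^*\|_L^2/(2\alpha)$. Each step thus multiplies the error by at most $1-3/(4\kappa)$, and $O(\kappa\log(2\kappa/\varepsilon))$ steps suffice. The gradient $b-A\nabla g(A^\top y)$ needs only one direct table lookup per edge, so a step costs $O(M)$ flops. The level sizes form a geometric series, which proves the first claim.

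For the second claim, put $s=A^\top y$ and start the plain iteration from $u^0=\nabla g(s)+\sigma s$, with the default $\Sigma$. Then $\|u^0-u^*\|\le2\beta\|y-y^*\|_L$. By Lemma 2, the gap after $t$ iterations is at most $\gamma^{2t}\|u^0-u^*\|^2/(2\alpha)=O(\kappa^5)\gamma^{2t}$. ∎

**Remark 3.** By Proposition 1, the number $2D(y)$ is within $B+2\varepsilon$ of both $\mathrm{OT}_0$ and $\mathrm{OT}_\square-\frac13$. Rescale the grid to the unit square, with $h=1/n$. For bounded contrast, all three squared distances are then obtained to accuracy $O(h^2)$ in time proportional to the size of the input.

## V. Conclusion

We showed that quadratic OT on a planar grid is a separable convex flow problem on the nearest-neighbor graph. In the midline reading, its condition number is bounded by the contrast of the histograms. This gives a simple parallel algorithm with linear memory, a certificate at every step, and a global linear rate independent of the resolution. It also gives a linear-time algorithm at the discretization accuracy.

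Two questions remain open. The first is whether a resolution-independent linear rate is possible when the histograms vanish on large regions. The second is whether the results extend to dimension three, where the middle transport step has two unknown marginals.

## Appendix A: Proof of Proposition 1

Adding an independent copy of $U$ to one coordinate of $X$ or $Y$ increases the cost of a coupling by exactly $\frac1{12}$. Two such additions turn point masses into midlines, and two more turn midlines into squares. This proves the last two inequalities.

For the first, take $\varphi,\psi$ from (D) for the point masses. Let $z$ be a grid point, let $U_1,U_2$ be independent copies of $U$, and let $e_1,e_2$ be the coordinate vectors. Write $\delta_i^2\varphi(z)=\varphi(z+e_i)-2\varphi(z)+\varphi(z-e_i)\ge0$. By convexity,

$$\mathbb E\varphi(z+U_1e_1+U_2e_2)\le\frac12\sum_{i=1}^2\mathbb E\varphi(z+2U_ie_i)\le\varphi(z)+\frac18\big(\delta_1^2\varphi(z)+\delta_2^2\varphi(z)\big).$$

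The slopes of $\varphi$ lie in $\Omega$. Hence $\delta_1^2\varphi$ sums to at most $m$ along each column, and $\delta_2^2\varphi$ sums to at most $n$ along each row. Spreading $\mu$ over the pixels therefore increases the integral of $\varphi$ by at most $2M\beta/8=B/4$. The same holds for $\nu$ and $\psi$.

Each second moment increases by $\frac16$. Integrating

$$\|X-Y\|^2\ge\|X\|^2-2\varphi(X)+\|Y\|^2-2\psi(Y)$$

against any coupling of the spread measures gives $\mathrm{OT}_\square\ge\mathrm{OT}_0+\frac13-B$. ∎

## Appendix B: Proof of Lemma 4

On a rectangular window of the lattice, the functions whose pure and mixed second differences all vanish are exactly the affine functions. So a linear functional on the window that annihilates affine functions is a combination of these differences.

For the mirrored extension of $y^*$, each pure second difference is, up to sign, an entry of $L_1y^*$ or $L_2y^*$. Each mixed difference is zero or, up to sign, one of those in (12). Since $\|Ly^*\|^2=\|L_1y^*\|^2+\|L_2y^*\|^2+2\langle L_1y^*,L_2y^*\rangle$, Lemma 3 has the following consequence.

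> **(S)** If a fixed, finitely supported linear functional annihilates affine functions, then the squares of its values on $y^*$, summed over its translates across the grid, total $O(\kappa M)$.

Let $\mathsf R$ average over $2\times2$ blocks. Put $v=\frac14\mathsf Ry^*$ and $z=\hat A^\top v$. For a coarse edge $E$, let $e,e'$ be the two fine edges joining its blocks, and set $\hat x_E=x_e^*+x_{e'}^*$. Summing $Ax^*=b$ over blocks gives $\hat A\hat x=\hat b$.

The nondecreasing functions $\zeta\mapsto\hat g_E'(\zeta)$ and $\zeta\mapsto g_e'(2\zeta)+g_{e'}'(2\zeta)$ agree at every integer, since both then count the mass of the same pixels. They rise by at most $4\beta$ between consecutive integers, so they differ by at most $4\beta$ everywhere. Using $x^*=\nabla g(s^*)$ and (P1), we obtain

$$|\hat x_E-\hat g_E'(z_E)|\le4\beta+\beta|s_e^*-2z_E|+\beta|s_{e'}^*-2z_E| .$$

As functionals of $y^*$, the differences $s_e^*-2z_E$ and $s_{e'}^*-2z_E$ annihilate affine functions. By (S), $\|\hat x-\nabla\hat g(z)\|=O(\beta\sqrt{\kappa M})$.

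Both $\hat x$ and $\hat x^*$ are feasible, and $z-\hat s^*$ lies in the range of $\hat A^\top$. Strong convexity of $\hat g$ therefore gives

$$4\alpha\|z-\hat s^*\|^2\le\langle\nabla\hat g(z)-\hat x^*,z-\hat s^*\rangle=\langle\nabla\hat g(z)-\hat x,z-\hat s^*\rangle .$$

Hence $\|\hat A^\top(v-\hat y^*)\|=O(\kappa^{3/2}\sqrt M)$.

Finally, write

$$4\mathsf P\hat y-y^*=4\mathsf P(\hat y-\hat y^*)+4\mathsf P(\hat y^*-v)+(\mathsf{PR}y^*-y^*).$$

The operator $\mathsf P$ is local and preserves constants, so $\|A^\top\mathsf Pv'\|=O(\|\hat A^\top v'\|)$ for every coarse $v'$. This bounds the first two terms. The operator $\mathsf{PR}$ is local and reproduces affine functions, so (S) gives $\|A^\top(\mathsf{PR}y^*-y^*)\|=O(\sqrt{\kappa M})$. ∎
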